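\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\title{The Exact Price of Majority Support for Many Topics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group of voters decides on $t$ binary topics, and a voter supports a proposal
if it matches at least half of their opinions. Fritsch and Wattenhofer asked for
the largest $r_t$ such that some proposal with majority support always achieves
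an $r_t$ fraction of the maximum possible number of matches. They obtained an
upper bound from a family of linear programs and conjectured that it is tight.
We prove this conjecture for all sufficiently large $t$, which determines $r_t$
exactly for these $t$. We also show that the worst case can only be approached
when the majorities on all topics become equal, and that a proposal meeting the
optimal guarantee can be found in expected polynomial time. Evaluating the exact
value gives $r_t=2/3+(2^{5/4}3^{-3/2}+o(1))(\ln t/t)^{1/4}$.
\end{abstract}

\section{Introduction}

How much does a group lose by insisting that its decisions pass a vote as one
package? Figure~\ref{fig:ex} shows the standard example in which it loses
something.

\begin{figure}[h]
\centering
\begin{tabular}{ccc}
Y&N&N\\ N&Y&N\\ N&N&Y\\ Y&Y&Y\\ Y&Y&Y
\end{tabular}
\caption{Five voters, one per row, and three topics.}
\label{fig:ex}
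\end{figure}

The proposal YYY matches 9 entries of the matrix, more than any other proposal.
But the first three voters disagree with most of it, so it fails. The best
proposals that pass, such as YYN, match 8 entries. The group therefore keeps a
fraction $8/9$ of the optimum. Let $r_t$ be the worst case of this fraction over
all electorates with $t$ topics.

Fritsch and Wattenhofer \cite{FW} introduced $r_t$. They showed that the worst
electorate that is symmetric in the topics can be found by linear programming,
which gives an upper bound $U_t$ on $r_t$. They conjectured that $r_t=U_t$, and
identified the obstacle: an electorate whose majorities differ from topic to
topic might be worse than every symmetric one.

We prove that $r_t=U_t$ for all sufficiently large $t$
(Theorem~\ref{thm:main}). For these $t$, every sequence of electorates
approaching the worst case has equal majorities in the limit, and a supported
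proposal with ratio at least $r_t$ can be found by random sampling. Our analysis
of the linear programs also yields
\[
 r_t=\frac23+\Big(\frac{2^{5/4}}{3^{3/2}}+o(1)\Big)
 \Big(\frac{\ln t}{t}\Big)^{1/4}.
\]
We do not compute the threshold on $t$. The one implicit in our proof is very
large, and the conjecture remains open below it.

Averaging over permutations of the topics readily shows that $r_t$ is close to
$U_t$. It cannot give equality, because with unequal majorities the quality of a
proposal depends on which topics it concedes. To remove the error, we first show
that an electorate at least as bad as $U_t$ has nearly equal majorities. We then
switch topics from N to Y in random order and stop once the proposal is good
enough. We show that unequal majorities would give the resulting proposals too
much support.

\section{Related Work}

Anscombe \cite{Ans} observed that deciding every topic by majority can produce a
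package that a majority rejects. Wagner \cite{Wag} proved that this cannot
happen if the average majority is at least $3/4$.

The closest work is that of Fritsch and Wattenhofer \cite{FW}. They proved that
some supported proposal always follows the majority on at least
$\ceil{(t+1)/2}$ topics, and that this is optimal. For the number of matches,
they proved $r_3=5/6$, $r_t\ge 2/3-4/(3t)$ and $r_t\le 2\sqrt6-4+O(1/t)$. Their
numerical bounds leave a gap, for example $0.6882$ against $0.7944$ at $t=999$.
The model, the linear programs, the upper bound $U_t$ and the idea of averaging
support over all proposals with a given number of Ys are theirs. Our
contribution is the matching lower bound.

Constantinescu and Wattenhofer \cite{CW} showed how to find a supported proposal
with at least $\ceil{(t+1)/2}$ majority decisions in polynomial time, and that
it is NP-hard to decide whether one more is possible. The sampling procedure in
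our algorithm is taken from their work, although its analysis for the number of
matches is different. Baharav, Constantinescu and Wattenhofer \cite{BCW}
extended the guarantee on majority decisions to weighted topics. In their model
the weights also determine which proposals a voter supports. In ours, the sizes
of the majorities weight only the objective.

\section{Formal Model}

We write Y as $+1$ and N as $-1$, so voters and proposals are vectors in
$\{\pm1\}^t$. Voter $v$ \emph{supports} $p$ if $\ip vp\ge0$, and $I_v(p)$ is the
indicator of this. We identify a voter matrix $V$ with the distribution of a
uniformly random one of its $n$ rows, denoted $v$. A proposal is
\emph{supported} if $\sigma(p):=\E_v I_v(p)\ge1/2$.

Let $\mu=\E v$. After renaming alternatives we have $\mu\ge0$, and the majority
on topic $i$ is $m_i=(1+\mu_i)/2$. Let $\bar\mu$ be the average of the $\mu_i$,
and let
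\[
 d=\mu-\bar\mu\one .
\]
Thus $d\perp\one$, and $d=0$ means that all majorities are equal. A proposal $p$
has $n(t+\ip\mu p)/2$ matches, so its ratio to the optimum is
\[
 r_p=\frac{t+\ip\mu p}{t(1+\bar\mu)}.
\]
Let $r_V$ be the largest $r_p$ of a supported proposal, and let $r_t=\inf_V r_V$.

A \emph{$k$-proposal} or \emph{$k$-voter} has exactly $k$ Ys. Its \emph{bias} is
$b_k=(2k-t)/t$, and we use this notation for real $k$ too. A random $k$-proposal
is always uniform. Let $f_k(l)$ be the probability that a fixed $l$-voter
supports a random $k$-proposal. In expectations over voters, $l$ is the number
of Ys of $v$, so the average support of the $k$-proposals is $S_k=\E f_k(l)$. We
write $\E[X;A]$ for the expectation of $X$ times the indicator of $A$, and
$\|\cdot\|$ for the Euclidean norm.

Throughout, $t$ is sufficiently large, and
\[
 L=\ln t,\qquad \eps=(L/t)^{1/4},\qquad \beta=2^{1/4}/\sqrt3\approx0.687 .
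\]
All asymptotic notation is for $t\to\infty$, uniformly in every other variable.
The symbol $\tO$ hides a fixed power of $L$, and \emph{negligible} means
$t^{-\omega(1)}$. The estimates on random proposals that we need are proved in
the Appendix, which uses only the notation of this section. They involve the
standard normal density $\varphi$, its distribution function $\Phi$, and
\[
 z_k(l)=-b_kb_l\sqrt t,\qquad q_k(l)=4\varphi(z_k(l))/\sqrt t .
\]
If $b_k=O(\eps)$ and $|b_l|\le L\eps$, then $z_k(l)=\tO(1)$, and changing $k$ by
$\tO(1)$ changes $q_k(l)$ and $\Phi(-z_k(l))$ by a factor $1+\tO(t^{-3/4})$. We
use this without further comment, as well as the bound
$\Phi(-z)=\Theta(\varphi(z)/(1+z))$ for $z\ge0$.

\section{Guaranteeing Majority Decisions}

We start with the upper bound. It comes from asking how large $\bar\mu$ can be if
no proposal with $w$ or more majority decisions is supported.

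\begin{definition}
For $\ceil{(t+1)/2}<w\le t$, let $M_w$ be the value of the following linear
program over distributions of $l\in\{0,\dots,t\}$:
\begin{equation}\label{LP}\tag{LP}
 \text{maximize }\E b_l\quad\text{subject to}\quad
 \E f_k(l)\le\tfrac12\quad(k=w,\dots,t).
\end{equation}
Furthermore, let
\[
 U=U_t=\min_w\frac{1+M_wb_{w-1}}{1+M_w}.
\]
\end{definition}

In the notation of \cite[Section 5.2]{FW} we have $M_w=2\,ma_t(w)-1$, and $U_t$
is the bound conjectured there to be tight.

\begin{lemma}[\cite{FW}]\label{lem:upper}
We have $r_t\le U_t$.
\end{lemma}
\begin{proof}
Equal numbers of $1$-voters and $t$-voters show that $M_w>0$. Take a rational
optimal solution of \eqref{LP} and mix in a small fraction of $0$-voters, so
that all constraints become strict. Spread the $l$-voters evenly over all
vectors with $l$ Ys. Then $d=0$, and no proposal with at least $w$ Ys is
supported. Hence $r_V\le(1+\bar\mu b_{w-1})/(1+\bar\mu)$, where $\bar\mu$ is
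arbitrarily close to $M_w$.
\end{proof}

Call an integer $w$ \emph{central} if $\eps/5\le b_w\le2\eps$, and fix a central
$w$. Consider the \emph{relaxed program} that keeps only the constraints $k=w$
and $k=w+1$, and let $M'$ be its value. By duality there are $y_0,y_1\ge0$ such
that
\begin{equation}\label{eq:g}
 g(l):=M'-b_l+\sum_{j=0}^1y_j\big(f_{w+j}(l)-\tfrac12\big)\ge0
 \qquad(l=0,\dots,t).
\end{equation}
Every optimal solution is concentrated on the zeros of $g$, and satisfies
constraint $w+j$ with equality if $y_j>0$. Put
\[
 \Lambda=y_0+y_1,\qquad u(l)=\Lambda\,t\,b_w\,q_w(l)/4 .
\]

\begin{definition}
An $l$-voter is \emph{loyal} if $b_l\ge1/2$. It is \emph{sceptical} (with
respect to $w$) if $z_w(l)>0$ and $L^{-3}\le t^{1/4}\varphi(z_w(l))\le L^3$. All
other voters are \emph{stray}.
\end{definition}

By the definition and Lemma~\ref{lem:local}(b), a sceptical voter satisfies
\begin{equation}\label{eq:sc}
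 z_w(l)^2=(1+o(1))\frac L2,\qquad
 b_l=-(1+o(1))\frac{3\beta^2\eps^2}{2b_w},\qquad
 L^{-4}\le t^{1/4}f_{w+j}(l)\le L^3
\end{equation}
for $j=0,1$. Here we used $3\beta^2/2=1/\sqrt2$. The next lemma shows that $g$
is small only for very specific voters.

\begin{lemma}\label{lem:slack}
We have $\Lambda=1+o(1)$. Moreover,
\begin{enumerate}
\item[(a)] $g(l)\ge(1-b_l)/2$ for loyal voters,
\item[(b)] $g(l)\ge\frac13\max\{f_w(l),\,t^{-1/4}/L\}$ for stray voters,
\item[(c)] $|u(l)-1|\le t^{7/16}g(l)+\tO(t^{-3/16})$ for sceptical voters.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $g(l)=F(l)-b_l-\alpha$, where $F=y_0f_w+y_1f_{w+1}$ and
$\alpha=\Lambda/2-M'$. Lemma~\ref{lem:local}(a) gives $b_l\le f_w(l)+L\eps$ for
all $l$, so $M'\le1/2+L\eps$. From $g(t)\ge0$ we get
$\Lambda\ge2(1-M')\ge1-2L\eps$. Applying \eqref{eq:g} to a voter with
$-2L\eps\le b_l<-L\eps$ gives $\alpha\le2L\eps+\Lambda/t$. Since
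$\Lambda=2(M'+\alpha)$, it follows that $\Lambda=1+o(1)$ and $\alpha\le3L\eps$.

(a) This is clear for $l=t$. Otherwise $1-b_l\ge2/t$, while $g(l)-g(t)$ differs
from $1-b_l$ by a negligible amount.

(b) Let $z=z_w(l)$. There are three cases. If $L\eps<b_l<1/2$, then
$g(l)\ge1/2-o(1)$.

Next, suppose that $b_l\le L\eps$, and that $z\le0$ or $t^{1/4}\varphi(z)>L^3$.
Then $|b_l|\le L\eps$, and both $F(l)$ and $f_w(l)$ equal $(1+o(1))\Phi(-z)$,
which is at least $t^{-1/4}L^2$. As $b_l+\alpha\le4t^{-1/4}L^{5/4}$, we get
$g(l)\ge f_w(l)/2$.

Finally, suppose that $z>0$ and $t^{1/4}\varphi(z)<L^{-3}$. Then
$f_w(l)\le t^{-1/4}/L$. Choose $l'$ such that $z'=z_w(l')$ is positive and
$t^{1/4}\varphi(z')=(1+o(1))L^{-2}$. We have $z^2-z'^2\ge\ln L$ and
$z'\le\sqrt L$, so $z-z'\ge L^{-1/2}$. Therefore
\[
 g(l)\ge g(l)-g(l')\ge b_{l'}-b_l-F(l')
 \ge\tfrac12t^{-1/4}L^{-3/4}-t^{-1/4}L^{-2}\ge t^{-1/4}/L .
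\]

(c) Let $J=\ceil{t^{9/16}}$. For $|l'-l|\le2J$ we have
$z_w(l')=z_w(l)+\tO(t^{-3/16})$. Since $u(l)=\tO(1)$, this implies
$u(l')=u(l)+\tO(t^{-3/16})$. Lemma~\ref{lem:local}(c) now gives
$g(l'+2)-g(l')=\frac4t(u(l)-1+\tO(t^{-3/16}))$. Summing $J$ such differences in
either direction yields
\[
 0\le g(l\pm2J)=g(l)\pm\frac{4J}t\big(u(l)-1+\tO(t^{-3/16})\big),
\]
and the claim follows.
\end{proof}

\begin{lemma}\label{lem:LP}
Every optimal solution of the relaxed program is feasible for \eqref{LP}, so
$M'=M_w$. Furthermore,
\[
 M_w=\frac12-(1+o(1))\frac{3\beta^2\eps^2}{4b_w}
 \qquad\text{and}\qquad y_0,y_1=\frac12+o(1).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:slack}, an optimal solution uses only $t$-voters and sceptical
voters with $u(l)=1+o(1)$. The latter have
$\varphi(z_w(l))=O(1/(b_w\sqrt t))=o(\eps)$, and so
$f_w(l),f_{w+1}(l)=o(\eps)$. One constraint is tight because $\Lambda>0$. Hence
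the $t$-voters have mass $1/2-o(\eps)$, and \eqref{eq:sc} gives the stated
formula for $M'$.

For feasibility, consider a sceptical voter. If $b_w\le b_k\le2b_w$, then
$f_{k+2}(l)\le f_k(l)$ by Lemma~\ref{lem:local}(c). If $b_k>2b_w$, then
Lemma~\ref{lem:conc} gives $f_k(l)\le4e^{-z_w(l)^2}=t^{-1/2+o(1)}$, which is
less than $f_w(l)$ and $f_{w+1}(l)$. Thus $f_k(l)\le f_{w+j}(l)$ whenever
$k\ge w$ and $k\equiv w+j\pmod2$. The same holds for $t$-voters, so all
constraints of \eqref{LP} are satisfied.

It remains to compare $y_0$ and $y_1$. We use the signs
$\chi_w(l)=-\chi_{w+1}(l)$ of Lemma~\ref{lem:local}(d). At a sceptical zero of
$g$, that lemma gives
\[
 0\le g(l+1)-g(l)\le\big(\chi_w(l)(y_1-y_0)+o(1)\big)q_w(l)/2 .
\]
Suppose $y_0\ge y_1$. Then constraint $w$ is tight, so
$\E[f_w(l)-f_{w+1}(l)]\ge0$. The $t$-voters contribute zero, and for a sceptical
voter the difference has the sign $\chi_w(l)$. So the solution uses a sceptical
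voter with $\chi_w(l)=1$, and the display gives $y_0-y_1=o(1)$. If $y_1\ge y_0$,
the same argument produces a voter with $\chi_w(l)=-1$ and gives
$y_1-y_0=o(1)$.
\end{proof}

For $b,y=O(\eps)$, Taylor expansion shows that
\begin{equation}\label{eq:taylor}
 3\cdot\frac{1+(1/2-y)b}{3/2-y}-2=b+\frac43y+O(\eps^2).
\end{equation}
Choosing $w$ with $b_w=(\beta+o(1))\eps$ therefore gives the following bound.

\begin{corollary}\label{cor:U}
We have $3U-2\le(2\beta+o(1))\eps$.
\end{corollary}

Finally, averaging \eqref{eq:g} over an arbitrary voter distribution gives, for
every central $w$,
\begin{equation}\label{eq:dual}
 \E g(l)+\bar\mu-M_w=y_0\big(S_w-\tfrac12\big)+y_1\big(S_{w+1}-\tfrac12\big).
\end{equation}

\section{Best Representation}

We now turn to the lower bound. Consider any distribution of $v$ on
$\{\pm1\}^t$ with $\mu\ge0$, and let $\theta=t(U(1+\bar\mu)-1)$. Call a proposal
\emph{good} if $\ip\mu p>\theta$, that is, if $r_p>U$. The next definition
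covers both hypothetical counterexamples and limits of worst-case matrices.

\begin{definition}
The distribution is \emph{critical} if $\bar\mu\le1/2$, $\theta\ge-1$, and for
every $k$ a random $k$-proposal $p$ satisfies
\begin{align}
 S_k&\le\tfrac12+\Pr[p\text{ is not good}],\tag{C1}\label{C1}\\
 \Pr[p\text{ is good and }\sigma(p)>\tfrac12]&\le t^{-5}.\tag{C2}\label{C2}
\end{align}
\end{definition}

Our aim is to show that critical distributions have equal majorities.

\subsection{Nearly Equal Majorities}

Fix a critical distribution. The conditions $\theta\ge-1$ and $\bar\mu\le1/2$,
together with Corollary~\ref{cor:U}, give $\bar\mu=1/2-O(\eps)$ and
$U=2/3+o(1)$. Define the real number $\kappa$ by $b_\kappa=\theta/(t\bar\mu)$.
Then $U=(1+\bar\mu b_\kappa)/(1+\bar\mu)$, and every $k$-proposal satisfies
\begin{equation}\label{eq:value}
 \ip\mu p-\theta=2\bar\mu(k-\kappa)+\ip dp .
\end{equation}

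\begin{lemma}\label{lem:loc}
We have $b_\kappa=(\beta+o(1))\eps$ and $3U-2=(2\beta+o(1))\eps$. For every
central $w$,
\begin{equation}\label{eq:slope}
 t(\bar\mu-M_w)\ge\big(\tfrac32+o(1)\big)(\kappa-w+1).
\end{equation}
\end{lemma}
\begin{proof}
First, $-3/t\le b_\kappa=U-(1-U)/\bar\mu\le3U-2<1.4\eps$. Let
$b=\max\{b_\kappa,\eps/4\}$, and let $w$ be the least integer with
$b_w\ge b+L/\sqrt t$. This $w$ is central. Since $\|d\|\le\sqrt t$,
\eqref{eq:value} and Lemma~\ref{lem:conc} show that all but a negligible
fraction of the $w$-proposals and $(w+1)$-proposals are good. By \eqref{C1} and
\eqref{eq:dual}, $\bar\mu\le M_w+1/t$. Corollary~\ref{cor:U}, \eqref{eq:taylor}
and Lemma~\ref{lem:LP} now give
\[
 (2\beta+o(1))\eps\ge3U-2\ge b_\kappa+\beta^2\eps^2/b-o(\eps).
\]
As $4\beta^2>2\beta$, this rules out $b_\kappa<\eps/4$. So $b=b_\kappa$, and the
first two claims follow from
$b+\beta^2\eps^2/b=2\beta\eps+(b-\beta\eps)^2/b$.

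For any central $w$, the definition of $U$ gives $M_w\le(1-U)/(U-b_{w-1})$,
whereas $\bar\mu=(1-U)/(U-b_\kappa)$. The function $s\mapsto(1-U)/(U-s)$ has
derivative $3/4+o(1)$ for $s=O(\eps)$. This proves \eqref{eq:slope}.
\end{proof}

Assume from now on that $d\ne0$. Let
\[
 x=d/\|d\|,\qquad D=1+\|d\|,\qquad K=\ceil{\kappa+LD}.
\]
Then $b_K=(\beta+o(1))\eps$, so $K$ is central. We classify voters with respect
to $K$. The Ns of the loyal voters are recorded by the vector
$e=\E[\one-v;\text{loyal}]\in[0,2]^t$. Loyalty does not depend on $K$, so
Lemma~\ref{lem:slack}(a) gives
\begin{equation}\label{eq:e}
 \tfrac14\|e\|^2\le\tfrac12\|e\|_1\le t\,\E g(l)
\end{equation}
for the function $g$ of any central integer. The next lemma says that $e$
accounts for almost all of the inequality between the majorities.

\begin{lemma}\label{lem:near}
The following hold.
\begin{enumerate}
\item[(a)] $D=\tO(1)$ and $\|d\|\le\|e\|+\tO(t^{-1/16})$.
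\item[(b)] $\E[\ip xv^2;\textup{sceptical}]=\tO(t^{1/4})$ and
 $\E[f_K(l);\textup{stray}]=\tO(1/t)$.
\item[(c)] $C:=t\,\E[-b_l\,q_K(l);\textup{sceptical}]=3+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g,u,\Lambda$ belong to $K$, and let $p$ be a random $K$-proposal. By
\eqref{eq:value} and Lemma~\ref{lem:conc}, $p$ is good except with negligible
probability. So \eqref{C2} gives $\E\max\{\sigma(p)-1/2,0\}=O(t^{-5})$, and the
same holds for $(K+1)$-proposals. Also $M_K-\bar\mu\le O(LD/t)$ by
\eqref{eq:slope}. Since $y_0,y_1=1/2+o(1)$, equation \eqref{eq:dual} implies
\begin{equation}\label{eq:tight}
 \E g(l)=\tO(D/t),\qquad \E_p\big|\sigma(p)-\tfrac12\big|=\tO(D/t).
\end{equation}
In particular, Lemma~\ref{lem:slack}(b) gives
\begin{equation}\label{eq:stray}
 \E[f_K(l);\text{stray}]=\tO(D/t),\qquad \Pr[\text{stray}]=\tO(t^{-3/4}D).
\end{equation}

Let $X=\ip xp$ and $W\in\{X,X^2\}$. We always have $|X|\le\sqrt t$, and
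$|X|\le L$ except with negligible probability. Taking covariances over $p$, we
get from \eqref{eq:tight} that
$\E_v\Cov(I_v,W)=\Cov(\sigma,W)=\tO(D/t)$. Loyal voters contribute a negligible
amount to this. Stray voters contribute $\tO(D/t)$ by \eqref{eq:stray}. Hence
\begin{equation}\label{eq:cov}
 \big|\E[\Cov(I_v,W);\text{sceptical}]\big|=\tO(D/t).
\end{equation}
For $W=X^2$, Lemma~\ref{lem:cov} and \eqref{eq:sc} turn this into
\begin{equation}\label{eq:second}
 \E[\ip xv^2;\text{sceptical}]=\tO(t^{1/4}D).
\end{equation}
For $W=X$, Lemma~\ref{lem:cov} gives
$\Lambda tb_K\Cov(I_v,X)=(u(l)+\tO(t^{-1/2}))\ip xv$ for sceptical voters.
Multiply \eqref{eq:cov} by $\Lambda tb_K$ and replace $u(l)$ by $1$ using
Lemma~\ref{lem:slack}(c). With $|\ip xv|\le\sqrt t$, \eqref{eq:tight},
\eqref{eq:second} and the Cauchy--Schwarz inequality, we obtain
\begin{align*}
 \big|\E[\ip xv;\text{sceptical}]\big|
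 &\le\tO(t^{-1/4}D)+t^{15/16}\,\E g(l)
   +\tO(t^{-3/16})\,\E[|\ip xv|;\text{sceptical}]\\
 &=\tO(t^{-1/16}D).
\end{align*}

Now $\|d\|=\ip x\mu=\E\ip xv$. The loyal voters contribute $-\ip xe$, and the
stray voters contribute $\tO(t^{-1/4}D)$ by \eqref{eq:stray}. Thus
$\|d\|\le\|e\|+\tO(t^{-1/16}D)$. By \eqref{eq:e} and \eqref{eq:tight},
$\|e\|=\tO(\sqrt D)$. So $D\le1+\tO(\sqrt D)+o(D)$, which gives $D=\tO(1)$. This
proves (a) and (b).

For (c), note that $\Pr[\text{stray}]=o(1)$ and
$\Pr[\text{loyal}]=S_K+o(1)=1/2+o(1)$. So the sceptical voters have mass
$1/2+o(1)$, and $\E[u(l);\text{sceptical}]=1/2+o(1)$ by
Lemma~\ref{lem:slack}(c) and \eqref{eq:tight}. By \eqref{eq:sc}, they satisfy
$-b_l/b_K=3/2+o(1)$. Therefore
$C=\frac4\Lambda\E[-u(l)b_l/b_K;\text{sceptical}]=3+o(1)$.
\end{proof}

\subsection{Equal Majorities}

Choose an integer $w$ such that $\delta:=\kappa-w+1\in[-1/2,1/2]$. This $w$ is
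central. Start from $p_0=-\one$ and switch the topics to Y in uniformly random
order. This gives proposals $p_0,\dots,p_t$, where $p_k$ is a random
$k$-proposal and $\ip\mu{p_k}$ is nondecreasing in $k$. Let
$\gamma=t^{-1/8}\|d\|=\tO(t^{-1/8})$, draw $\xi$ independently and uniformly
from $[0,\gamma]$, and let
\[
 T=\min\{k:\ip\mu{p_k}>\theta+\xi\}.
\]
Since $\theta+\gamma=o(t)$, we have $1\le T\le t-1$. Both $p_T$ and $p_{T+1}$
are good. The offset $\xi$ makes the probability of having stopped a Lipschitz
function of $\ip d{p_k}$.

Let $i\ge1$. By \eqref{eq:value}, the event $T\ge w+i$ implies
$\ip d{p_{w+i-1}}<-i/3$, and the event $T\le w-1-i$ implies
$\ip d{p_{w-1-i}}>i/3$. So Lemma~\ref{lem:conc} gives $|T-w|\le LD+2$ except
with negligible probability. By Chebyshev's inequality, both events also have
probability $O(\|d\|^2/i^2)$. Writing $\pi=\Pr[T\le w-1]$ and summing over $i$,
we get
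\begin{equation}\label{eq:T}
 \E[T-w]=-\pi+O(\|d\|^2),\qquad \E|T-w|=\pi+O(\|d\|^2).
\end{equation}

\begin{lemma}\label{lem:chain}
We have
\[
 \tfrac12\|e\|_1\le\tfrac32\,\E[T-\kappa-1]
 +o\big(|\delta|+\E|T-w|\big)+\tO(t^{-1/8}).
\]
\end{lemma}
\begin{proof}
For $j\in\{0,1\}$, let $T_j$ be the element of $\{T,T+1\}$ with the parity of
$w+j$. Let $A_k$ be the indicator of $T\le k$ minus the indicator of $w\le k$.
With both sums running over $k\equiv w+j\pmod2$,
\begin{equation}\label{eq:tele}
 \sigma(p_{T_j})-\sigma(p_{w+j})=\sum_kA_k\big(\sigma(p_k)-\sigma(p_{k+2})\big),
 \qquad \sum_kA_k=\frac{w+j-T_j}2 .
\end{equation}
Terms with $|k-w|>2LD$ have negligible expectation. For the other $\tO(1)$ terms
we have $|k-K|=\tO(1)$, and we claim that
\begin{equation}\label{eq:step}
 \E\big[A_k(\sigma(p_k)-\sigma(p_{k+2}))\big]=\frac Ct\,\E A_k+\tO(t^{-9/8}).
\end{equation}

Averaging over $\xi$ replaces $A_k$ by $\psi(\ip{t^{1/8}x}{p_k})$ for a
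$1$-Lipschitz function $\psi:\mathbb R\to[-1,1]$. By Lemma~\ref{lem:weight}, a
sceptical voter therefore satisfies
\[
 \E\big[A_k(I_v(p_k)-I_v(p_{k+2}))\big]
 =q_K(l)\Big(-b_l\,\E A_k+\tO\big(t^{-3/8}+t^{-5/8}|\ip xv|\big)\Big).
\]
Here $q_K(l)=\tO(t^{-3/4})$. By Lemma~\ref{lem:near}(b) and the definition of
$C$, the sceptical voters together contribute the right-hand side of
\eqref{eq:step}. Any other voter contributes at most $\Pr[|\ip v{p_k}|\le4]$ in
absolute value. By Lemma~\ref{lem:local}, this is negligible if $|b_l|>L\eps$,
and otherwise it is $O(q_K(l))=\tO(t^{-1/2})f_K(l)$. By Lemma~\ref{lem:near}(b),
the loyal and stray voters thus contribute $\tO(t^{-3/2})$. This proves
\eqref{eq:step}.

Since $p_{T_j}$ is good, \eqref{C2} and a union bound over $k$ give
$\E\sigma(p_{T_j})\le1/2+O(t^{-4})$. Combining this with \eqref{eq:tele} and
\eqref{eq:step} yields
\[
 t\big(S_{w+j}-\tfrac12\big)\le\frac C2\,\E[T_j-w-j]+\tO(t^{-1/8}).
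\]
Multiply by the dual variable $y_j$ of $w$ and sum over $j$. We have
$Cy_j/2=3/4+o(1)$. The two numbers $T_j-w-j$ sum to $2(T-w)$, and each is at
most $2|T-w|$ in absolute value. So \eqref{eq:dual}, with $g$ now belonging to
$w$, gives
\[
 t\,\E g(l)+t(\bar\mu-M_w)\le\tfrac32\,\E[T-w]+o(\E|T-w|)+\tO(t^{-1/8}).
\]
The lemma follows from \eqref{eq:e}, \eqref{eq:slope} and
$T-w-\delta=T-\kappa-1$.
\end{proof}

\begin{lemma}\label{lem:equal}
Every critical distribution has $d=0$.
\end{lemma}
\begin{proof}
We keep the assumption $d\ne0$ and reach a contradiction in three steps.

\emph{Step 1: $\|d\|=o(1)$.} By the minimality of $T$ and \eqref{eq:value},
\[
 2\bar\mu(T-1-\kappa)\le\gamma-\ip d{p_{T-1}} .
\]
Except with negligible probability, $p_{T-1}$ and $p_w$ differ only on topics
switched within $2LD$ steps of step $w$. The topic $i$ switched in a fixed step
is uniform, so $\E|d_i|\le\|d\|/\sqrt t$. As $\E\ip d{p_w}=0$, we get
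$\E\ip d{p_{T-1}}=\tO(t^{-1/2})$, and hence $\E[T-\kappa-1]\le o(1)$.
Lemma~\ref{lem:chain} and \eqref{eq:T} now give $\|e\|_1=o(1+\|d\|^2)$. But
$\|d\|^2\le4\|e\|_1+o(1)$ by Lemma~\ref{lem:near}(a) and \eqref{eq:e}. Thus
$\|d\|=o(1)$.

\emph{Step 2: $\delta>c\|d\|$ and $\|d\|\le t^{-1/17}$, where $c$ is the
constant of Lemma~\ref{lem:conc}.} Insert \eqref{eq:T} and
$\|d\|\le\|e\|_1+\tO(t^{-1/16})$ into Lemma~\ref{lem:chain}. By Step~1 the terms
$O(\|d\|^2)$ can be absorbed, and we obtain
\begin{equation}\label{eq:final}
 \tfrac13\|d\|+\tfrac32(\pi+\delta)\le o(\pi+|\delta|)+\tO(t^{-1/16}).
\end{equation}
By \eqref{eq:value}, $\pi\ge\Pr[\ip d{p_{w-1}}>2\bar\mu\delta+\gamma]$. If
$\delta\le-c/2$, then Chebyshev's inequality gives $\pi=1-o(1)$. If
$-c/2<\delta\le c\|d\|$, then $2\bar\mu\delta+\gamma\le2c\|d\|$, and
Lemma~\ref{lem:conc} gives $\pi\ge c$. In both cases $\pi+\delta\ge c/3$, which
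contradicts \eqref{eq:final}. So $\delta>c\|d\|$. In particular $\delta>0$, and
\eqref{eq:final} gives $\|d\|=\tO(t^{-1/16})\le t^{-1/17}$.

\emph{Step 3.} A proposal with $w$ or $w+1$ Ys that is not good has
$\ip dp<-1/3$. Using Step~2, \eqref{eq:slope}, \eqref{eq:dual}, \eqref{C1} and
Lemma~\ref{lem:conc}, we conclude that
\[
 c\|d\|^{18}\le\frac{c\|d\|}t<\frac\delta t\le\bar\mu-M_w
 \le5\exp\Big(-\frac1{36\|d\|^2}\Big).
\]
The outer inequality is false whenever $\|d\|$ is positive and below an absolute
constant. This contradicts Step~1.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is a $t_0$ such that the following hold for every $t\ge t_0$.
\begin{enumerate}
\item[(a)] We have $r_t=U_t$.
\item[(b)] Given a voter matrix, a supported proposal with $r_p\ge r_t$ can be
 found in expected time polynomial in $n$ and $t$.
\item[(c)] Along every sequence of voter matrices with $t$ topics and
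 $r_V\to r_t$, we have $\max_im_i-\min_im_i\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $V$ have $n$ voters. Call a proposal \emph{acceptable} if it is supported
and $r_p\ge U$. We begin with two observations from \cite{Wag} and \cite{FW}.
First, if $\one$ is not supported, then more than half of the voters have
negative bias, so $\bar\mu<1/2$. Second, switching the topics one at a time from
$-\one$ to $\one$ raises $\ip\mu p$ in steps of at most $2$. So we meet a
proposal $p^\circ$ with $|\ip\mu{p^\circ}|\le1$, and one of $\pm p^\circ$ is
supported.

Suppose that none of $\one,p^\circ,-p^\circ$ is acceptable. Then $\bar\mu\le1/2$
and $\theta\ge-1$. We claim that for some $k$, a random $k$-proposal is
acceptable with probability greater than $1/(2nt^5)$.

Assume otherwise. Then \eqref{C2} holds. Every unsupported proposal has
$\sigma(p)\le1/2-1/(2n)$, so for a random $k$-proposal $p$,
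\[
 S_k\le\tfrac12+\Pr[r_p<U].
\]
This implies \eqref{C1}. So $V$ is critical, and $d=0$ by
Lemma~\ref{lem:equal}. Let $w=\ceil\kappa$, which is central. By
\eqref{eq:value}, all proposals with at least $w$ Ys have $r_p\ge U$. Hence
$S_k\le1/2$ for all $k\ge w$, and so $\bar\mu\le M_w$. This contradicts
\eqref{eq:slope}, because $\kappa-w+1>0$.

Thus an acceptable proposal always exists, and (a) follows from
Lemma~\ref{lem:upper}. For (b), compute $U_t$ by linear programming. The
coefficients $f_k(l)$ are hypergeometric tail probabilities with $O(t)$ bits.
Test $\one$ and $\pm p^\circ$. Then repeatedly test one random $k$-proposal for
each $k$ until one is acceptable. The expected number of rounds is at most
$2nt^5$.

For (c), fix $t$ and take a subsequence along which the voter distributions
converge. Since $r_V\to U<1$, the two observations show that the limit has
$\bar\mu\le1/2$ and $\theta\ge-1$. A proposal that is good for the limit
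eventually has $r_p>r_V$. It is therefore eventually unsupported, and has
$\sigma(p)\le1/2$ in the limit. So the limit is critical and has $d=0$.
Compactness gives (c).
\end{proof}

\begin{corollary}
As $t\to\infty$,
\[
 r_t=\frac23+\Big(\frac{2^{5/4}}{3^{3/2}}+o(1)\Big)
 \Big(\frac{\ln t}t\Big)^{1/4}.
\]
\end{corollary}
\begin{proof}
Applied to a minimizing sequence, the proof of Theorem~\ref{thm:main}(c) shows
that a critical distribution exists. So Lemma~\ref{lem:loc} applies and gives
$r_t=U_t=2/3+(2\beta/3+o(1))\eps$.
\end{proof}

\section{Conclusion}

For all sufficiently large $t$, the price of majority support is exactly the
value conjectured by Fritsch and Wattenhofer, and the corresponding guarantee
can be met efficiently. The conjecture remains open for finitely many $t$. Our
estimates do not cover the values tabulated in \cite{FW}, and settling those
seems to require a non-asymptotic argument.

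It would also be interesting to derandomize the algorithm, as was done in
\cite{CW} for majority decisions, and to determine how many voters are needed to
come close to the worst case.

\appendix
\section{Appendix}

Throughout, $p$ is a random $k$-proposal. The first two lemmas are standard
estimates for sampling without replacement, in the form that we need.

\begin{lemma}\label{lem:conc}
For $x\in\mathbb R^t$ and $s\ge0$, we have $\E\ip xp=b_k\ip x\one$ and
\[
 \Pr\big[|\ip xp-\E\ip xp|>s\|x\|\big]\le4e^{-s^2/4}.
\]
If $x\perp\one$, then $\ip xp$ has variance $\frac t{t-1}(1-b_k^2)\|x\|^2$.
There is an absolute constant $c\in(0,1)$ such that $\Pr[\ip xp>2c\|x\|]\ge c$
whenever $0\ne x\perp\one$ and $|b_k|\le1/2$.
\end{lemma}
\begin{proof}
The moments follow from $\E p_i=b_k$ and $\Cov(p_i,p_j)=-(1-b_k^2)/(t-1)$ for
$i\ne j$. The coordinates of $p$ are negatively associated \cite{JP}. In
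particular, $\E\prod_ih_i(p_i)\le\prod_i\E h_i(p_i)$ for nonnegative functions
$h_i$ that are all nondecreasing or all nonincreasing. For $x\ge0$, Hoeffding's
exponential moment argument \cite{Hoe} therefore gives the tail bound
$2e^{-s^2/2}$. In general, apply this with $s/\sqrt2$ to the positive and
negative parts of $x$, whose norms sum to at most $\sqrt2\|x\|$.

For the last claim, $X=\ip xp/\|x\|$ has $\E X=0$, $\E X^2\ge3/4$ and
$\E X^4=O(1)$. By H\"older's inequality, $\E\max\{X,0\}=\E|X|/2$ is at least a
positive constant. Now apply the Paley--Zygmund inequality to $\max\{X,0\}$.
\end{proof}

In the remaining lemmas, $\eps/5\le b_k\le5\eps$, and $v$ is a fixed $l$-voter.
We abbreviate $a=b_l$, $b=b_k$, $z=z_k(l)$, $q=q_k(l)$ and $Z=\ip vp$. Then
$\E Z=tab=-z\sqrt t$, and all possible values of $Z$ are congruent to $t-2k-2l$
modulo $4$. Let $j\in\{0,1,2,3\}$ be this residue. Set $\chi_k(l)=1$ if $j\le1$,
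and $\chi_k(l)=-1$ otherwise.

\begin{lemma}\label{lem:local}
\textup{(a)} If $|a|>L\eps$, then except with negligible probability, $Z$ has
the sign of $a$ and $|Z|>4$. If $|a|\le L\eps$, then the following hold.
\begin{enumerate}
\item[(b)] Each possible value of $Z$ in $[-4,4]$ has probability
 $(1+\tO(t^{-1/2}))q$, and $f_k(l)=(1+o(1))\Phi(-z)$. If $z\ge1$, then
 $\Cov(I_v,Z)=(1+\tO(t^{-1/2}))\,tq/4$.
\item[(c)] $f_k(l)-f_{k+2}(l)=q(-a+\tO(t^{-1/2}))$ and
 $f_k(l+2)-f_k(l)=q(b+\tO(t^{-1/2}))$.
\item[(d)] Both $f_k(l)-f_{k+1}(l)$ and $f_k(l)-f_k(l+1)$ equal
 $(\chi_k(l)+o(1))\,q/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Here $|z|\ge L^{3/2}/5$, so Lemma~\ref{lem:conc} applies.

(b) If $Z=tab+y$, then for signs $\eta,\zeta$ the number of topics with
$(v_i,p_i)=(\eta,\zeta)$ is
\begin{equation}\label{eq:cells}
 n_{\eta\zeta}=\bar n_{\eta\zeta}+\eta\zeta\,y/4,\qquad
 \bar n_{\eta\zeta}=t(1+\eta a)(1+\zeta b)/4 .
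\end{equation}
For a possible value with $|y|\le L^2\sqrt t$, Stirling's formula and
$a^2,b^2=\tO(t^{-1/2})$ give
\[
 \Pr[Z=tab+y]=\frac{l!\,(t-l)!\,k!\,(t-k)!}{t!\,\prod n_{\eta\zeta}!}
 =\frac{4+\tO(t^{-1/2})}{\sqrt{2\pi t}}
  \exp\Big(-\sum n_{\eta\zeta}\ln\frac{n_{\eta\zeta}}{\bar n_{\eta\zeta}}\Big).
\]
The sum in the exponent is
$\frac{y^2}{2t(1-a^2)(1-b^2)}+O(|y|^3/t^2)=\frac{y^2}{2t}+\tO(t^{-1/2})$. So the
probability is $(1+\tO(t^{-1/2}))\,4\varphi(y/\sqrt t)/\sqrt t$, which gives the
first claim.

The range $|y|>L^2\sqrt t$ has probability at most $4e^{-L^4/4}$. This is
negligible even relative to $\varphi(z)$, since $|z|\le5L^{3/2}$. Summing over
the other values $Z\ge0$ gives Riemann sums of mesh $4/\sqrt t$ for
$\int_z^\infty\varphi(s)\,ds=\Phi(-z)$ and
$\sqrt t\int_z^\infty s\varphi(s)\,ds=tq/4$. On $[z,L^2]$ the integrands have
logarithmic derivative $O(L^2)$, where we use $z\ge1$ for the second one. The
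relative errors are therefore $\tO(t^{-1/2})$.

(c) Switch two random Ns of $p$ to Y. This changes $Z$ by $0$ or $\pm4$. Support
can be lost only if $Z=j$, and gained only if $Z=j-4$. By \eqref{eq:cells}, the
respective conditional probabilities are
\begin{equation}\label{eq:tau}
 \tau_-=(1-a)^2/4+\tO(t^{-1/2}),\qquad \tau_+=(1+a)^2/4+\tO(t^{-1/2}).
\end{equation}
Together with (b), this gives the first formula. Switching two random Ns of $v$
instead replaces $a$ by $b$ in \eqref{eq:tau}, and gives the second.

(d) Switch one random N of $p$, or of $v$. Given $|Z|\le4$, this changes $Z$ by
$+2$ or $-2$, each with probability $1/2+o(1)$. If $j\le1$, support is never
gained, and it is lost exactly when $Z$ decreases from $j$. If $j\ge2$, it is
never lost, and it is gained exactly when $Z$ increases from $j-4$. Now apply
(b).
\end{proof}

Call the sets $\{i:v_i=1\}$ and $\{i:v_i=-1\}$ the two \emph{blocks}. Given $Z$,
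the Ys of $p$ form independent uniform subsets of the blocks, of sizes $n_{++}$
and $n_{-+}$.

\begin{lemma}\label{lem:cov}
Let $|a|\le L\eps$ and $z\ge2$. Let $x\perp\one$ be a unit vector, and let
$X=\ip xp$. Then
\begin{align*}
 \Cov(I_v,X)&=(1+\tO(t^{-1/2}))\,\frac q4\,\ip xv,\\
 \Cov(I_v,X^2)&\ge f_k(l)\Big(\frac{\ip xv^2}t-\tO(t^{-3/4})\Big)-t^{-\omega(1)}.
\end{align*}
\end{lemma}
\begin{proof}
Write $x=\lambda(v-a\one)+x'$ with $\lambda=\ip xv/(t(1-a^2))$. Then $x'$ is
orthogonal to $\one$ and $v$, so it sums to zero on each block. With
$\tilde Z=Z-tab$ we get $\E[X\mid Z]=\lambda\tilde Z$, and the first claim
follows from Lemma~\ref{lem:local}(b).

The blocks have sizes $t_\pm=t(1\pm a)/2$. Let $x'_\pm$ be the restrictions of
$x'$ to them. By \eqref{eq:cells}, $p$ has bias $b\pm\tilde Z/(2t_\pm)$ on the
blocks. So the variance formula of Lemma~\ref{lem:conc} gives
\[
 \E[X^2\mid Z]=\lambda^2\tilde Z^2+R,\qquad
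 R=\sum_\pm\frac{t_\pm}{t_\pm-1}
 \Big(1-\Big(b\pm\frac{\tilde Z}{2t_\pm}\Big)^2\Big)\|x'_\pm\|^2 .
\]
We have $0\le R\le2$. Outside the negligible event $|\tilde Z|>L\sqrt t$, the
variable $R$ is within $\tO(t^{-3/4})$ of a constant. Hence
$|\Cov(I_v,R)|\le\tO(t^{-3/4})f_k(l)+t^{-\omega(1)}$. Finally, $I_v=1$ implies
$\tilde Z^2\ge z^2t\ge4t$, while $\E\tilde Z^2\le2t$. So
$\Cov(I_v,\tilde Z^2)\ge tf_k(l)$. Since $\lambda^2\ge\ip xv^2/t^2$, the second
claim follows.
\end{proof}

\begin{lemma}\label{lem:weight}
Let $|a|\le L\eps$ and $x\perp\one$, and let $\psi:\mathbb R\to[-1,1]$ be
$1$-Lipschitz. Put $\Psi=\psi(\ip xp)$, and obtain $p'$ from $p$ by switching
two random Ns to Y. Then
\[
 \E\big[\Psi\,(I_v(p)-I_v(p'))\big]
 =q\Big(-a\,\E\Psi+\tO\big((1+\|x\|)\,t^{-1/2}+|\ip xv|\,t^{-3/4}\big)\Big).
\]
\end{lemma}
\begin{proof}
Let $h(y)=\E[\Psi\mid Z=y]$. We couple the conditional distributions of $p$ by
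ordering each block at random and placing the Ys on initial segments. Raising
$Z$ by $4s$ then adds Ys on a uniform $s$-subset of the first block and removes
Ys from a uniform $s$-subset of the second. Each block has at least $t/3$
topics, and $x$ sums to $\pm\ip xv/2$ on it. So the sum of $x$ over either
subset has mean $O(s|\ip xv|/t)$ and variance $O(s\|x\|^2/t)$. For any two
possible values $y$ and $y+4s$ with $s\ge0$, it follows that
\[
 |h(y+4s)-h(y)|=O\big(s|\ip xv|/t+\|x\|\sqrt{s/t}\big).
\]
Taking $s=1$ gives $h(j-4)=h(j)+O(\|x\|t^{-1/2})$. Averaging over $Z$ and using
$\E|Z-j|=\tO(\sqrt t)$ gives
\[
 h(j)=\E\Psi+\tO\big(|\ip xv|\,t^{-1/2}+\|x\|\,t^{-1/4}\big).
\]
The probabilities in \eqref{eq:tau} depend on $p$ only through $Z$. The
expectation in the lemma therefore equals
\[
 \Pr[Z=j]\,h(j)\,\tau_--\Pr[Z=j-4]\,h(j-4)\,\tau_+
 =q\big(-a\,h(j)+\tO((1+\|x\|)t^{-1/2})\big).
\]
Substituting the estimate for $h(j)$ and using $|a|=\tO(t^{-1/4})$ completes the
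proof.
\end{proof}

\end{document}
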